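# A short proof of the minimax theorem in a deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right-hand side of a convolution equation is observed in Gaussian stationary noise, and the solution lies in an ellipsoid associated with the interval $(-T,T)$. Ermakov found a linear estimator of a convolution of the solution that is minimax among all estimators as $T\to\infty$. We give a short self-contained proof under his assumptions, chiefly that the transfer function has no zeros and that the spectral signal-to-noise ratio is bounded. The lower bound comes from one explicit Gaussian variable that is independent of the observations, and no Bayes estimator is computed. Under his additional decay condition we also prove his theorem for discrete observations with step tending to zero.

## 1. Introduction

Suppose that we observe the process

$$y(t)=(a*x)(t)+\varepsilon\xi(t),\qquad t\in R^1,$$

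and wish to recover $u=h*x$. The kernel $a$, the possibly generalized function $h$ and the number $\varepsilon>0$ are known. The noise $\xi$ is a centred Gaussian stationary process with correlation function $r$ and spectral density $R$. All functions of time are real.

We write $F(\omega)=\int e^{2\pi i\omega t}f(t)\,dt$ for the Fourier transform of $f$, and likewise $A,B,H,Z$ for those of $a,b,h,z$. The norm of $L_2(R^1)$ is $\|\cdot\|$, and integrals without limits are over $R^1$.

The solution is known to lie in the set

$$Q_T=\{x=b*z:\ \|z\|^2<2P_0T,\ \operatorname{supp}z\subseteq(-T,T)\},$$

where $b$ and $P_0>0$ are given. An estimator $u^*(t)=u^*(t,y)$ is judged by

$$\rho_T(u^*)=\sup_{x\in Q_T}\frac1{2T}\int_{-T}^TE_x(u^*(t)-u(t))^2\,dt .$$

It is asymptotically minimax if $\rho_T(u^*)=(1+o(1))\inf\rho_T$ as $T\to\infty$, the infimum being over all estimators. In the discrete scheme only the values $y(t_j)$, $t_j=j\Delta$, $j=0,\pm1,\dots$, are available, and $\Delta\to0$.

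Ermakov [1] solved both problems, having earlier treated estimation of $x$ itself [2, 3]. The form of the filter and the use of a Gaussian prior with slightly less than the permitted energy go back to Pinsker [4]. Golubev [5] studied filtering over similar sets in white noise. For Pinsker's sequence model there are elementary proofs that work coordinate by coordinate [6, 7]. They do not apply directly here, since the restriction to $(-T,T)$ does not commute with convolutions.

The lower bound in [1] uses a stationary prior cut off outside $(-T,T)$. The Bayes kernel for this prior solves an integral equation, and its convergence to the Wiener filter is obtained by polynomial approximation of inverse operators. A second such analysis treats the discrete scheme. For the upper bounds and for the passage to a prior supported by $Q_T$, the reader is referred to other papers.

We use essentially the same prior but do not study its Bayes estimator. If $W$ is centred, square integrable and independent of $y$, then every estimator satisfies

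$$E(u(t)-u^*(t))^2\ \ge\ 2E[W(u(t)-u^*(t))]-EW^2\ =\ 2E[Wu(t)]-EW^2. \tag{1.1}$$

(We may assume that the left side is finite.) For a stationary prior the best $W$ is the error of the Wiener filter. We observe that one cut-off, inserted in the noise part of this error, makes it *exactly* independent of the observations under the cut-off prior. The cost is bounded by the $L_2$ tail of one fixed function.

With our choice of $W$, inequality (1.1) is a Gaussian case of the van Trees inequality [8, 9], which Belitser and Levit [6] applied to Pinsker's problem. The upper bound in lemma 1 and the projection in lemma 3 are standard arguments [4, 7], which we give in full. Our contribution is the choice of $W$ in lemma 2 and the shorter proof that results.

## 2. Main results

Put $m=a*b$ and $g=h*b$, with transforms $M=AB$ and $G=HB$. Then

$$y=m*z+\varepsilon\xi,\qquad u=g*z .$$

Put also $N=\varepsilon^2R$ and $J=|M|^2/N$. We exclude the trivial case $g=0$. The assumptions are those of [1]:

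(i) $a,b,r,G\in L_1(R^1)\cap L_2(R^1)$, and $J$ and $G$ are bounded.

(ii) $M(\omega)\ne0$ for all $\omega$, and $G(\omega)\to0$ as $|\omega|\to\infty$.

(iii) $|M(\omega)|^2\le\lambda(|\omega|)$ for some decreasing $\lambda\in L_1(0,\infty)$.

Under (i) and (ii), $M$ and $J$ are continuous and have no zeros, and $\{|G|>\mu\}$ is bounded for each $\mu>0$. Hence

$$\Phi(\mu)=\int J^{-1}(|G|/\mu-1)_+\,d\omega \tag{2.1}$$

is finite and continuous. It vanishes for large $\mu$ and tends to infinity as $\mu\to0$. From now on $\mu=\sup\{\mu':\Phi(\mu')\ge P_0\}$, so that $\Phi(\mu)=P_0$. Define the kernel $k$, through its transform $K$, and the number $\Psi>0$ by

$$K=\frac GM\Big(1-\frac{\mu}{|G|}\Big)_+,\qquad \Psi=\int N\,\Big|\frac GM\Big|^2\Big(1-\frac{\mu}{|G|}\Big)_+d\omega . \tag{2.2}$$

Note that $G/M=H/A$, and that $K$ is bounded with compact support.

**Theorem 1.** *Under* (i) *and* (ii) *the estimator $u^{**}=k*y$ is asymptotically minimax, with limiting risk $\Psi$. More precisely, there are numbers $\kappa_T\to0$ such that for all $T>1$*

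$$\Psi-\kappa_T\ \le\ \inf_{u^*}\rho_T(u^*)\ \le\ \rho_T(u^{**})\ \le\ \Psi .$$

**Theorem 2.** *Suppose that* (i)–(iii) *hold and that only the values $y(t_j)$ are observed. Let*

$$u^{**}_\Delta(t)=\Delta\sum_jk(t-t_j)\,y(t_j).$$

*Then both $\rho_T(u_\Delta^{**})$ and the infimum of $\rho_T$ over all estimators based on these values tend to $\Psi$ as $T\to\infty$ and $\Delta\to0$, jointly in any manner.*

The series is summed in mean square by arithmetic means. This agrees with the ordinary sum whenever the latter converges in mean square.

*Remark 1.* These statements contain theorems 1 and 2 of [1]. In formula (2.1) of that paper the exponent of $|AB|$ must be read as $-2$, in agreement with the extremal spectral density given after its lemma 2.

*Remark 2.* As noted in [1], both theorems also hold for white noise. In that case $R=1$, the condition on $r$ is dropped, and in theorem 2 the $\xi(t_j)$ are independent with variance $1/\Delta$. We prove this at the end of section 3.

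## 3. Proof of theorems

Introduce the functions

$$S=J^{-1}(|G|/\mu-1)_+,\qquad D=G-KM,\qquad \Gamma=DS .$$

The function $S$ is even, bounded and compactly supported, and $\int S=P_0$. Where $|G|\le\mu$ we have $S=K=0$ and $D=G$. Where $|G|>\mu$ we have $D=\mu G/|G|$, $K=J\Gamma/M$ and $1+JS=|G|/\mu$. Therefore, at all frequencies,

$$|D|\le\mu,\qquad N|K|^2=J|\Gamma|^2,\qquad G\bar\Gamma=\mu|G|S=\mu^2S+J|\Gamma|^2 .$$

The integrand of $\Psi$ in (2.2) is $\mu|G|S$. If $\gamma\in L_2(R^1)$ is the function with transform $\Gamma$, it follows that

$$\Psi=\int g\gamma\,dt=\mu^2P_0+\int J|\Gamma|^2d\omega=\mu^2P_0+\int N|K|^2d\omega . \tag{3.1}$$

Put

$$\delta(l)=\Big(\int_{|s|>l}\gamma^2(s)\,ds\Big)^{1/2},$$

so that $\delta(l)\to0$ as $l\to\infty$.

Theorem 1 will be deduced from three lemmas, in which (i) and (ii) are assumed.

**Lemma 1.** *For all $T>0$ we have $\rho_T(k*y)\le\Psi$.*

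*Proof.* The bias has transform $-DZ$, so its squared norm is at most $2\mu^2P_0T$. The variance at each point is $\int N|K|^2$. Now apply (3.1). □

Let $e$ be a centred Gaussian stationary process with spectral density $S$, independent of $\xi$. Fix $0<L<T$. In lemmas 2 and 3 the signal is random,

$$z=e\,\mathbf 1_{[-L,L]},$$

and $E$ denotes expectation over both $e$ and $\xi$. We use measurable versions of all processes.

**Lemma 2.** *For every estimator $u^*$ and every $|t|\le L$,*

$$E(u^*(t)-u(t))^2\ge\Psi-C_1\,\delta(L-|t|),\qquad C_1=2\|g\|+2\|J\|_\infty\|\gamma\| .$$

**Lemma 3.** *For every estimator $u^*$ there is an estimator $\tilde u$ such that*

$$\frac1{2T}\int_{-T}^TE(\tilde u(t)-u(t))^2dt\le\rho_T(u^*)+\frac{C_2T}{(T-L)^2},\qquad C_2=\frac{4\|G\|_\infty^2\|S\|^2}{P_0}.$$

*Proof of theorem 1.* Take $L=T-T^{2/3}$, apply lemma 2 to $\tilde u$ and integrate over $|t|\le L$. By lemma 3, $\rho_T(u^*)\ge\Psi-\kappa_T$, where

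$$\kappa_T=(\Psi+C_2)\,T^{-1/3}+\frac{C_1}T\int_0^T\delta(l)\,dl\ \to\ 0 .$$

Lemma 1 gives the upper bound. □

*Proof of lemma 2.* Let $w_1,w_2$ be independent Wiener processes on $R^1$, and let $v_1,v_2,v_3$ have transforms $S^{1/2}$, $DS^{1/2}$, $N^{1/2}$. We realize $e$ and $\xi$, together with an auxiliary process $c$, as

$$e(t)=\int v_1(t-s)\,dw_1(s),\qquad c(t)=\int v_2(t-s)\,dw_1(s),\qquad \varepsilon\xi(t)=\int v_3(t-s)\,dw_2(s).$$

For $f\in L_2(R^1)$ put $\eta(f)=\int\tilde f\,dw_2$, where $\tilde f$ has transform $MN^{-1/2}F$. This is well defined because $J$ is bounded. Parseval's identity gives

$$E[c(t)e(s)]=\gamma(t-s),\qquad Ec(t)^2=\mu^2P_0, \tag{3.2}$$

$$E[\eta(f)\,\varepsilon\xi(s)]=(m*f)(s),\qquad E\eta(f)^2=\int J|F|^2d\omega . \tag{3.3}$$

Fix $t$ with $|t|\le L$, and define

$$f(s)=\gamma(t-s),\qquad f_L=f\,\mathbf 1_{[-L,L]},\qquad W=c(t)-\eta(f_L).$$

By (3.2), $E[c(t)z(s)]=f_L(s)$. Hence, by (3.3), for every $s$

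$$E[Wy(s)]=(m*f_L)(s)-(m*f_L)(s)=0 .$$

Since $W$ and $y$ are jointly Gaussian, they are independent, and (1.1) applies.

It remains to estimate two moments. Write $\delta=\delta(L-|t|)$, so that $\|f-f_L\|\le\delta$. By (3.1),

$$E[Wu(t)]=\int g(t-s)f_L(s)\,ds\ \ge\ \Psi-\|g\|\,\delta .$$

By (3.1) and (3.3), $\mu^2P_0+E\eta(f)^2=\Psi$. Therefore

$$EW^2=\mu^2P_0+E\eta(f_L)^2=\Psi+E[\eta(f_L-f)\,\eta(f_L+f)]\ \le\ \Psi+2\|J\|_\infty\|\gamma\|\,\delta .$$

Substituting these bounds in (1.1) proves the lemma. □

*Proof of lemma 3.* Put $\nu=\|z\|^2$, so that $\|u\|^2\le\|G\|_\infty^2\nu$. Let $\tilde u$ be the projection of $u^*$ onto the ball of radius $\|G\|_\infty(2P_0T)^{1/2}$ about zero in $L_2(-T,T)$. If $u^*$ is not in that space, put $\tilde u=0$.

If $\nu<2P_0T$, then $x\in Q_T$ and $u$ lies in the ball, so the projection does not increase the loss. Otherwise $\int_{-T}^T(\tilde u-u)^2dt\le4\|G\|_\infty^2\nu$. Consequently

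$$\frac1{2T}\int_{-T}^TE(\tilde u-u)^2dt\le\rho_T(u^*)+\frac{2\|G\|_\infty^2}{T}\,E[\nu;\ \nu\ge2P_0T]. \tag{3.4}$$

We have $E\nu=2P_0L$ and, since $e$ is Gaussian,

$$\operatorname{Var}\nu=2\int_{-L}^L\!\int_{-L}^L\big(E[e(s)e(s')]\big)^2ds\,ds'\le4T\|S\|^2 .$$

On the event $\nu\ge2P_0T$ we have $\nu-E\nu\ge\nu(T-L)/T$, and hence $(\nu-E\nu)^2\ge2P_0\nu(T-L)^2/T$. The last expectation in (3.4) is thus at most $2T^2\|S\|^2/(P_0(T-L)^2)$, which proves the lemma. □

Theorem 2 needs only an estimate of the aliasing error. Put

$$I=\Big(-\frac1{2\Delta},\frac1{2\Delta}\Big),\qquad \alpha^2=4\Delta\int_0^\infty\lambda(s)\,ds .$$

**Lemma 4.** *Suppose that* (i)–(iii) *hold and $\operatorname{supp}K\subset I$. Then for all $T>0$*

$$\rho_T(u_\Delta^{**})\le(\mu+\alpha\|K\|_\infty)^2P_0+\int N|K|^2d\omega+\|K\|_\infty^2\int_{R^1\setminus I}N\,d\omega .$$

*Proof of theorem 2.* An estimator based on the values $y(t_j)$ is also an estimator based on $y$. By theorem 1 its risk is at least $\Psi-\kappa_T$, whatever $\Delta$ is. The bound of lemma 4 does not depend on $T$, and by (3.1) it tends to $\Psi$ as $\Delta\to0$. □

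*Proof of lemma 4.* Let $K_t$ be the $1/\Delta$-periodic function equal to $K(\omega)e^{-2\pi i\omega t}$ on $I$. Its Fourier series is $\Delta\sum_jk(t-t_j)e^{-2\pi i\omega t_j}$. By the Fejér–Lebesgue theorem, the arithmetic means of this series converge to $K_t$ boundedly and almost everywhere. The functions $N$ and $MZ$ are integrable, so dominated convergence shows that $u_\Delta^{**}(t)$ is well defined, with variance $\int N|K_t|^2$ and mean $\int MZK_t$.

The variance is at most the sum of the last two terms in the lemma. Splitting the integral for the mean into periods, we see that the bias has transform

$$-D(\omega)Z(\omega)+K(\omega)\sum_{l\ne0}(MZ)(\omega+l/\Delta).$$

For $\omega\in I$, assumption (iii) gives

$$\sum_{l\ne0}|M(\omega+l/\Delta)|^2\le2\sum_{l\ge1}\lambda\big((l-\tfrac12)/\Delta\big)\le\alpha^2 . \tag{3.5}$$

By the Cauchy–Schwarz inequality, the norm of the bias is therefore at most $(\mu+\alpha\|K\|_\infty)\|z\|$. □

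*Proof of remark 2.* In continuous time take $\xi\,dt=dw_2$ and $\eta(f)=\varepsilon^{-1}\int(m*f)\,dw_2$. The proofs are unchanged, with identities in the variable $s$ understood after integration against an $L_2$ function.

In discrete time let $\operatorname{supp}K\subset I$. The bias is as in lemma 4, and the variance is exactly $\varepsilon^2\|K\|^2=\int N|K|^2$. For the lower bound take

$$\eta(f)=\varepsilon^{-1}\Delta\sum_j(m*f)(t_j)\,\xi(t_j).$$

The first identity in (3.3) holds at every observed point. By Parseval's identity and (3.5),

$$E\eta(f)^2=\varepsilon^{-2}\int_I\Big|\sum_l(MF)(\omega+l/\Delta)\Big|^2d\omega\le\big(\|J\|_\infty+\alpha^2\varepsilon^{-2}\big)\|f\|^2 .$$

The middle expression equals $\int J|F|^2$ when $F$ is supported in $I$, as it is for $f=\gamma(t-\cdot)$. The proof of lemma 2 uses nothing else about $\eta$. So that lemma holds with $\|J\|_\infty+\alpha^2\varepsilon^{-2}$ in place of $\|J\|_\infty$, and this constant stays bounded as $\Delta\to0$. Lemma 3 is unchanged. □

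## 4. Discussion

The origin of $W$ is seen by removing the cut-off. For $z=e$ we have $c(t)=u(t)-(k*m*e)(t)$ and $\eta(f)=\varepsilon(k*\xi)(t)$. Thus $c(t)-\eta(f)$ is the error of the filter $k$, and its independence of $y$ is Wiener's orthogonality principle. Cutting off the prior changes the Bayes estimator in a complicated way. However, it changes the covariance of $c(t)$ with $z$ only from $f$ to $f_L$, and the same change in the argument of $\eta$ restores independence.

The resulting $W$ need not be the error of any estimator, and (1.1) does not require this. For that reason the integral equation for the Bayes kernel, the inverse operators and their approximation all drop out. In stationary noise with a correlation function, the discrete scheme needs no lower bound of its own, because sampling cannot add information.

The proof also gives bounds for finite $T$ and $\Delta$, though we do not claim that the remainder $\kappa_T$ has the best order. As in [1], the noise level $\varepsilon$ is fixed throughout, and the constants depend on it.
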